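# The Margin of Bandit-Driven Multiview Boosting With Linear Weak Classifiers

Claude

*Autonomous unpublished manuscript*

***Abstract*— Boost.SH gives each boosting round to the view with the largest edge. Its randomized version lets a bandit algorithm pick the view, and was analyzed as an approximation of the greedy rule. We ask what margin the randomized version reaches. We assume separable data, linear or kernel weak classifiers in each view, and bandit parameters that decay with the number of rounds, as in the original analysis. If the maximum margin is ρ, the unmodified algorithm asymptotically attains a margin of at least ρ/(√2 + ρ). As ρ → 0, its worst-case fraction of the maximum margin tends to exactly 1/√2, against 1/2 for the greedy rule. For a fixed pool of expert strategies, a similar lower bound holds in a norm determined by the pool. Finally, if the step is any fixed multiple of the edge and the reward is computed from a running average of the weights, the margin converges to the maximum.**

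***Index Terms*— Boosting, implicit bias, margins, multiarmed bandits, multiple kernel learning, multiview learning.**

## I. INTRODUCTION

When objects are described by several views, a boosting algorithm must decide which view supplies the next weak classifier. Peng *et al.* [1] give three rules, all using the weights and step size of AdaBoost [2]. Boost.SH trains on every view and keeps the largest edge. rBoost.SH trains on one view, drawn by the bandit algorithm Exp3.P [3]. eBoost.SH draws the view by Exp4, which mixes a pool of expert strategies.

The analysis in [1] relates the randomized rules to the greedy one through regret, and shows that their training error vanishes. It leaves open which of the many separating classifiers they produce. The usual way to distinguish these is by their margin [4]. With AdaBoost's step, greedy selection guarantees only about half of a small maximum margin [5], [7]. A rule that often accepts an inferior view might be expected to do worse.

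For linear weak classifiers, its worst case is better. AdaBoost's steps are large, so the edges oscillate. The greedy rule picks a view at the top of an oscillation, and therefore overrates it. A bandit changes its distribution too slowly to follow the oscillations, and much of their effect cancels.

Our contributions are as follows. All assume separable data, linear weak classifiers, and decaying bandit parameters.

1) We show that rBoost.SH, without modification, asymptotically attains margin at least $\rho/(\sqrt2+\rho)$, where $\rho$ is the maximum margin. No single view needs to separate the data. To our knowledge, no published guarantee for AdaBoost's step exceeds the factor $1/2$ at small $\rho$.
2) We show that the constant $1/\sqrt2$ is exact as $\rho\to0$.
3) We extend the lower bound to eBoost.SH with fixed strategies, in a norm defined by those strategies.
4) We give a variant that reaches the maximum margin in this norm. It uses an averaged reward and a step equal to any fixed multiple of the edge.

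Section II reviews earlier work. Sections III and IV describe the algorithms. Section V gives the margin bound, and Section VI shows that it is tight. Section VII treats the variant, and Section VIII concludes. Proofs are in the appendices.

## II. RELATED WORK

In [4], AdaBoost is shown to attain half of the maximum margin. Rätsch and Warmuth [5] sharpen this to
$$\Upsilon(\rho)=\frac{-\ln(1-\rho^2)}{\ln\frac{1+\rho}{1-\rho}}=\frac\rho2+O(\rho^3).$$
Rudin *et al.* show that AdaBoost can miss the maximum margin [6], and that $\Upsilon$ is tight when the base learner may return any classifier of edge at least $\rho$ [7].

The maximum can be approached by changing the step [5], [7]. In [8], a step of $\nu\le1$ times the edge is shown to give the fraction $1-\nu/2$. Our main result keeps AdaBoost's step and obtains its gain from the selection rule.

The closest result to ours is that of Ji and Telgarsky [9]. In our terms, they treat a single linear view, and prove convergence to the maximum Euclidean margin for constant $\nu\le1$, at a faster rate than ours. They too recover a factor of two lost by the usual one-step bound. Their argument uses the monotonicity of the gradient norm under full gradient steps, which need not hold when one random view is updated.

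Boosting with adversarial bandits is due to Busa-Fekete and Kégl [10]. In [11], bandit sampling is applied to general coordinate descent. Like [1], these papers bound the loss or the training error, not the margin.

The norms we use come from multiple kernel learning [12] and structured sparsity [13]. In [14], a randomized method solves a kernel learning problem with an explicit regularizer. Here the regularizer is implicit. Our proofs borrow the idea of averaging over two time scales [15], and are related to the cancellation of oscillations in subgradient methods with vanishing steps [16].

## III. BOOST.SH WITH LINEAR VIEWS

There are $n$ examples with labels $y_i\in\{-1,+1\}$ and $M$ views. View $j$ of example $i$ is a vector $x_{i,j}$ in a Hilbert space, with $|x_{i,j}|\le1$. Put $z_{i,j}=y_ix_{i,j}$ and $z_i=(z_{i,1},\dots,z_{i,M})$.

The weak classifiers of view $j$ are the maps $h(x)=\langle u,x_j\rangle$ with $|u|\le1$. For a weight vector $w$, let
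$$g_j(w)=\sum_i w_iz_{i,j}.\tag1$$
The base learner returns the best weak classifier. It has $u=g_j(w)/|g_j(w)|$ and edge $|g_j(w)|$, with $u=0$ if the edge is zero. This setting covers one kernel per view. With one-dimensional views, it also covers the fusion of $M$ fixed classifiers. We exclude the trivial case in which $z_{1,j}=\dots=z_{n,j}$ is a unit vector for some $j$, so all edges that occur are below 1.

At round $t$, the shared distribution is $w_{t,i}\propto e^{-\langle\beta^t,z_i\rangle}$, where $\beta^1=0$. Write $g_{t,j}=g_j(w_t)$. Once a view $j_t$ is chosen, put
$$g_t=g_{t,j_t},\qquad \theta_t=|g_t|,\qquad \alpha_t=\operatorname{artanh}\theta_t .$$
Then $\beta^{t+1}$ is obtained by adding $v_t=\alpha_tg_t/\theta_t$ to block $j_t$ of $\beta^t$, with $v_t=0$ if $\theta_t=0$. The output is $\beta=\beta^{T+1}$. Boost.SH chooses $j_t$ to maximize $|g_{t,j}|$.

The weak classifiers drawn from view $j$ merge into a single one, of weight $|\beta_j|$. We measure the margin of this merged vote:
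$$\mu(\beta)=\frac{\min_i\langle\beta,z_i\rangle}{\|\beta\|},\qquad \|\beta\|=\sum_j|\beta_j|,\tag2$$
with $\mu(0)=0$. For one-dimensional views, this is the $\ell_1$ margin of [8]. For kernels, it is the margin of multiple kernel learning [12]. Steps that cancel each other do not count in $\|\beta\|$.

Progress is measured by the concave function
$$\Phi(\beta)=-\ln\Big(\frac1n\sum_ie^{-\langle\beta,z_i\rangle}\Big),$$
whose gradient at $\beta^t$ is $(g_{t,1},\dots,g_{t,M})$. It satisfies
$$\Phi(\beta)\le\|\beta\|,\qquad \Phi(\beta)-\ln n\le\min_i\langle\beta,z_i\rangle .\tag3$$
Let $D_t=\Phi(\beta^{t+1})-\Phi(\beta^t)$. For AdaBoost's step, the bound of Schapire and Singer [17] on the normalization factor gives
$$D_t\ge\psi(\theta_t)\ge r(\theta_t),\tag4$$
where
$$\psi(\theta)=-\tfrac12\ln(1-\theta^2),\qquad r(\theta)=1-\sqrt{1-\theta^2}\ge\theta^2/2 .$$
The function $r$ is the reward used in [1].

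## IV. CHOOSING VIEWS WITH A BANDIT

### A. A Common Form for rBoost.SH and eBoost.SH

Let $\pi^1,\dots,\pi^N$ be fixed distributions over the views, called strategies. Every view must have positive probability under some strategy.

> **Algorithm 1** Boost.SH with a bandit
>
> **Input:** $\gamma\in(0,1)$, $\lambda>0$, and $b\ge0$ with $\lambda(1+b)\le\gamma/M$.
>
> Set $p_{1,k}=1/N$. For $t=1,\dots,T$:
> 1. Put $\tilde q_t=\sum_kp_{t,k}\pi^k$ and $q_{t,j}=(1-\gamma)\tilde q_{t,j}+\gamma/M$.
> 2. Draw $j_t$ from $q_t$ and make the boosting update of Section III.
> 3. Receive the reward $R_t=r(\theta_t)$.
> 4. Put $\hat r_{t,j}=(R_t\mathbf 1\{j=j_t\}+b)/q_{t,j}$.
> 5. Put $p_{t+1,k}\propto p_{t,k}\exp(\lambda\,\pi^k\cdot\hat r_t)$.

rBoost.SH is the case in which the strategies are the $M$ point masses, $\lambda=\gamma/(3M)$, and $b=\sigma/\sqrt{MT}$. eBoost.SH with fixed strategies is the case $\lambda=\gamma/M$ and $b=0$.

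### B. The Norm of a Pool

Let $Q$ be the convex hull of the strategies. With $0/0=0$, define
$$\|\beta\|_Q=\min_{q\in Q}\Big(\sum_j\frac{|\beta_j|^2}{q_j}\Big)^{1/2},\qquad \kappa=\max_j\big(\max_k\pi^k_j\big)^{-1/2}.$$
This is a norm, because the sum is jointly convex in $(\beta,q)$; see [13]. The Cauchy–Schwarz and triangle inequalities give
$$\|\beta\|\le\|\beta\|_Q\le\kappa\|\beta\| .\tag5$$
For rBoost.SH, $\kappa=1$ and the two norms coincide. For a pool that contains the uniform strategy, $\kappa\le\sqrt M$.

Let $\mu_Q$ be the margin (2) with $\|\beta\|_Q$ in the denominator, and let $\rho=\max_\beta\mu_Q(\beta)$. We assume $\rho>0$. Take a maximizer $\beta^*$ of norm 1, and let $q^*\in Q$ attain its norm. For every distribution $w$,
$$\rho\le\sum_j\langle\beta_j^*,g_j(w)\rangle\le\Big(\sum_jq_j^*|g_j(w)|^2\Big)^{1/2}.\tag6$$

### C. Two Properties of the Bandit

Our error terms are expressed through
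$$e_T=\kappa M\gamma^{1/4}+Mb+\frac{\ln N}{\lambda T}+\sqrt{\frac M{\gamma T}}+\frac{\ln n}T .$$
For rBoost.SH, the analysis in [1] takes $\gamma$ of order $T^{-1/2}$ and $\sigma$ of order $\sqrt{\log T}$. On a fixed problem this gives $e_T=O(T^{-1/8})$. For eBoost.SH, it takes $\gamma$ of order $T^{-1/3}$, which gives $e_T=O(T^{-1/12})$.

Our margin bounds are trivial when $e_T>1$, so we assume $e_T\le1$. In particular, $b\le1$ and $\gamma T\ge1$. For random variables, we write $A\lesssim B$ if $\mathbb E(A-B)_+=O(Te_T)$. We write $A\approx B$ if this holds in both directions.

**Lemma 1:** Suppose that $R_t=r_{t,j_t}$, where $r_t\in[0,1]^M$ is determined before $j_t$ is drawn. Then $\|q_{t+1}-q_t\|_1\le4\gamma$ for all $t$. Moreover, for every fixed $q\in Q$,
$$\sum_tq\cdot r_t\lesssim\sum_tR_t .$$

The second assertion is the usual regret bound [3]. The first says that the bandit moves slowly, and it is the source of the improvement over the greedy rule. Appendix A proves both.

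## V. MARGIN ANALYSIS OF rBOOST.SH AND eBOOST.SH

**Theorem 2:** Run Algorithm 1 on linear views with $\rho>0$, and put $s=\sqrt{r(\rho)}$. For an absolute constant $C$,
$$\mathbb E\Big(\frac{s}{1+\kappa s}-\mu_Q(\beta)\Big)_+\le\frac{Ce_T}{\rho^2}.$$
In particular, if $e_T\to0$, then for every $\delta>0$ the output of rBoost.SH satisfies
$$\mu(\beta)\ge\frac{\rho}{\sqrt2+\rho}-\delta$$
with probability tending to 1.

The bound does not depend on the dimensions of the views, and depends on $n$ only through $\ln n$. Some restriction on the base learner is necessary. With identical views and an arbitrary base learner, rBoost.SH is AdaBoost, and the examples of [7] apply.

The proof compares instantaneous edges with time averages. Put $\varepsilon=\gamma^{3/4}$, and set $g_{t,j}=0$ for $t\notin\{1,\dots,T\}$. Define the future and past averages
$$m^\pm_{t,j}=\varepsilon\sum_{k\ge1}(1-\varepsilon)^{k-1}g_{t\pm k,j},\qquad m_t^\pm=m^\pm_{t,j_t}.$$
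They lie in the unit ball and satisfy
$$m^\pm_{t\mp1,j}-m^\pm_{t,j}=\varepsilon\,(g_{t,j}-m^\pm_{t,j}).\tag7$$

The first lemma bounds the progress in a way that differs from (4). It holds for any choice of views and step sizes.

**Lemma 3:** On every run,
$$\sum_t\langle v_t,m_t^+\rangle\le\sum_t\big(1-(1-\varepsilon)^{T-t}\big)D_t .$$

The next lemma says that the view drawn is, on average, neither above nor below its time average. Greedy selection lacks this property. Let $G$ be the vector with blocks $G_j=\sum_{t:j_t=j}g_t$.

**Lemma 4:** Draw the views by Algorithm 1, with any step sizes and any rewards allowed in Lemma 1. Let $m$ be either $m^+$ or $m^-$. Then, for every fixed $s\in[0,1]$,
$$\sum_t\langle m_t,g_t-m_t\rangle\approx0,\qquad\sum_t|m_t|^2\langle m_t,g_t-m_t\rangle\approx0,\tag8$$
$$2s\|G\|_Q\lesssim\sum_t|m_t|^2+s^2T,\tag9$$
$$\sum_t\langle m_t^+,g_t\rangle\approx\sum_t\langle m_t^-,g_t\rangle .\tag{10}$$

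For small edges, the argument runs informally as follows. Let $\bar m^2$ be the mean of $|m_t^+|^2$. Progress per round is at least $\rho^2/2$ by the regret bound, and at least $\bar m^2$ by Lemmas 3 and 4. It is therefore at least their geometric mean, $\rho\bar m/\sqrt2$. By (9), the norm grows by at most $\bar m$ per round. The ratio is $\rho/\sqrt2$.

Individual edges can be close to 1 even when $\rho$ is small, and AdaBoost's step is then unbounded. The gap between $\psi$ and the reward $r$ pays for these rounds.

**Lemma 5:** Let $|m|\le1$, $\theta=|g|<1$, and $v=(\operatorname{artanh}\theta)\,g/\theta$. Then
$$\langle v,m\rangle+\psi(\theta)\ge r(\theta)+|m|^2+(1+|m|^2)\langle m,g-m\rangle .$$

Appendix B proves the three lemmas, and Appendix C proves Theorem 2.

## VI. TIGHTNESS OF THE MARGIN BOUND

Consider two examples and three one-dimensional views, with
$$z_1=(1,\;2c-1,\;\rho),\qquad z_2=(-1,\;1,\;\rho),\tag{11}$$
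where $c>0$ is small. Views 1 and 2 nearly undo each other. Their edges alternate between about $0$ and about $c$, and together they give a margin of only about $c/2$. View 3 has constant edge $\rho$ and gives margin $\rho$.

The greedy rule compares $\rho$ with the peak edge $c$. The bandit in effect compares it with the root mean square edge $c/\sqrt2$. To maximize the margin, one should compare it with the mean edge $c/2$.

**Theorem 6:** There is a constant $C$ such that the following hold for every sufficiently small $\rho>0$.

1) For some $c$, the data (11) have maximum margin $\rho$, and rBoost.SH with $e_T\to0$ satisfies
$$\limsup_{T\to\infty}\mathbb E\,\mu(\beta)\le\big(1/\sqrt2+C\sqrt\rho\,\big)\rho .$$
2) For another $c$, the data (11) have maximum margin $\rho$, and Boost.SH satisfies $\mu(\beta)\le(1/2+C\rho)\rho$ for every $T$.

The proof is in Appendix D. Together, Theorem 2 and part 1 show that the worst-case asymptotic value of $\mathbb E\mu(\beta)/\rho$ for rBoost.SH on linear views tends to $1/\sqrt2$ as $\rho\to0$.

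Part 2 confirms that the familiar constant $1/2$ of [5], [7] is the right one for Boost.SH in this setting. It also shows that the two algorithms need not approach the same classifier. For $c=0.01$ and $\rho=0.0098$, Boost.SH never uses view 3, and its margin stays below $0.52\rho$. On the same data, rBoost.SH asymptotically exceeds $0.70\rho$.

## VII. REACHING THE MAXIMUM MARGIN: AVERAGED REWARDS

The example suggests rewarding a view for its mean edge. We define **aBoost.SH** by making two changes to Algorithm 1.

1) The step is $\alpha_t=\nu\theta_t$, for a fixed $\nu>0$. For $\nu=1$, this differs from AdaBoost's step by $O(\theta_t^3)$ at small edges.
2) The reward is $R_t=|g_{j_t}(\bar w_t)|^2$, where $\bar w_1=0$ and $\bar w_{t+1}=(1-\varepsilon)\bar w_t+\varepsilon w_t$.

The weak classifier is still trained on $w_t$, and each round still uses one view.

**Theorem 7:** On linear views with $\rho>0$, the following hold, where $C_\nu$ depends only on $\nu$.

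1) For every $\nu>0$, aBoost.SH satisfies
$$\mathbb E\big(\rho-\mu_Q(\beta)\big)\le C_\nu e_T/\rho^2 .$$
2) For $0<\nu<2$, the same step with the unaveraged reward $R_t=\theta_t^2$ gives
$$\mathbb E\big(\rho\sqrt{1-\nu/2}-\mu_Q(\beta)\big)_+\le C_\nu e_T/\rho^2 .$$

The proof is in Appendix E. The fraction in part 2 is the square root of the greedy guarantee of [8]. Part 1 needs no shrinkage, and allows steps so long that they increase the loss.

Part 1 also explains what a pool of strategies does. If $K_j$ is the kernel of view $j$, then $\rho$ is the largest hard margin among the kernels $\sum_jq_jK_j$ with $q\in Q$. Thus aBoost.SH solves the kernel learning problem over the convex hull of its experts. A single strategy gives a support vector machine, and the point masses give the sparse combinations of [12].

## VIII. CONCLUSION

For linear views and small maximum margin, drawing the winning view by a bandit raises the worst-case fraction of the maximum margin from $1/2$ to exactly $1/\sqrt2$. A step proportional to the edge and an averaged reward raise it to 1.

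The results are theoretical, and their error terms decay slowly. They give no useful bound at the constant exploration rates used in the experiments of [1], and they do not cover time-varying strategies. Our tight example uses real-valued weak classifiers. When every view is a single binary classifier, Theorem 2 still applies, but we do not know whether its constant is the best possible.

## APPENDIX A
## PROOF OF LEMMA 1

Put $\xi_{t,k}=\lambda\,\pi^k\cdot\hat r_t$. The condition on the parameters gives $\xi_{t,k}\in[0,1]$. We also have $(1-\gamma)\tilde q_t\le q_t$ and $q_t\cdot\hat r_t=R_t+Mb$.

The normalizer $Z_t=\sum_kp_{t,k}e^{\xi_{t,k}}$ is at least 1. Hence
$$\|p_{t+1}-p_t\|_1\le2\sum_kp_{t,k}(e^{\xi_{t,k}}-1)\le4\lambda\,\tilde q_t\cdot\hat r_t .$$
Multiplying by $1-\gamma$ gives $\|q_{t+1}-q_t\|_1\le4\lambda(1+Mb)\le4\gamma$.

Since $p_{T+1,k}\le1$, we have $\sum_t\xi_{t,k}\le\ln N+\sum_t\ln Z_t$. Apply $e^\xi\le1+\xi+\xi^2$ and Jensen's inequality, and take a convex combination over $k$. This gives
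$$(1-\gamma)\sum_tq\cdot\hat r_t\le\frac{\ln N}\lambda+\sum_t\Big(R_t+Mb+\lambda\sum_jq_{t,j}\hat r_{t,j}^2\Big).$$
The last term in parentheses has expectation at most $\lambda(2M+2b^2M^2/\gamma)\le2\gamma+2Mb^2$.

Finally, $q\cdot\hat r_t\ge q_{j_t}R_t/q_{t,j_t}$. The right side has conditional mean $q\cdot r_t$ and second moment at most $M/\gamma$. Its sum therefore differs from $\sum_tq\cdot r_t$ by a martingale whose expected absolute value is at most $\sqrt{MT/\gamma}$. Removing the factor $1-\gamma$ from $\sum_tq\cdot r_t$ costs at most $\gamma T$. All these errors are $O(Te_T)$. ∎

## APPENDIX B
## PROOFS OF LEMMAS 3–5

*Proof of Lemma 3:* Fix $\tau\le T$. By concavity of $\Phi$, for every $k<\tau$,
$$\sum_{t=k}^{\tau-1}\big(D_t-\langle v_t,g_{\tau,j_t}\rangle\big)=\Phi(\beta^\tau)-\Phi(\beta^k)-\langle\nabla\Phi(\beta^\tau),\beta^\tau-\beta^k\rangle\ge0 .$$
The weights $(1-\varepsilon)^{\tau-1-t}$ are nonnegative and increase with $t$. They are thus a nonnegative combination of indicators of the intervals $[k,\tau-1]$. It follows that
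$$\sum_{t<\tau}(1-\varepsilon)^{\tau-1-t}\big(D_t-\langle v_t,g_{\tau,j_t}\rangle\big)\ge0 .$$
Multiply by $\varepsilon$ and sum over $\tau$. ∎

*Proof of Lemma 4:* Fix a view $j$ and put $I_t=\mathbf 1\{j_t=j\}$. Call a random quantity *small* if its expected norm is $O(\gamma^{1/4}T)$. A sum of $M$ small quantities, even after multiplication by $\kappa$, has expected norm $O(Te_T)$.

*Step 1.* Let $|f_t|\le1$, with $f_t$ determined before $j_t$ is drawn. Let $|c_t|=O(1)$ and $|c_{t+1}-c_t|=O(\varepsilon)$, where $c_t$ may depend on the entire run. We claim that
$$\sum_t(I_t-q_{t,j})\langle c_t,f_t\rangle\quad\text{is small}.\tag{12}$$

Split the rounds into at most $2T/\ell$ blocks of length at most $\ell=\lceil\gamma^{-1/2}\rceil$. Replacing $c_t$ by its value at the start of its block costs $O(\varepsilon\ell T)$. After this replacement, a block contributes at most a constant times the norm of its sum of the vectors $(I_t-q_{t,j})f_t$. These are martingale differences of norm at most 1, so that sum has expected norm at most $\sqrt\ell$. The total is $O(\varepsilon\ell T+T/\sqrt\ell)=O(\gamma^{1/4}T)$.

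*Step 2.* Let $\Psi$ be a function on the unit ball whose values, gradient, and gradient's Lipschitz constant are $O(1)$. It may depend on the entire run. We claim that
$$\sum_tI_t\langle\nabla\Psi(m_{t,j}),g_{t,j}-m_{t,j}\rangle\quad\text{is small}.\tag{13}$$

By (7), $m_{t,j}$ moves by at most $2\varepsilon$ per round. Apply (12) with $c_t=\nabla\Psi(m_{t,j})$ and $f_t=g_{t,j}$. Apply it again with $c_t=\langle\nabla\Psi(m_{t,j}),m_{t,j}\rangle$ and $f_t=1$. We may then replace $I_t$ by $q_{t,j}$ in (13).

By (7) and Taylor's formula, the inner product in (13) equals
$$\varepsilon^{-1}\big(\Psi(m_{t\mp1,j})-\Psi(m_{t,j})\big)+O(\varepsilon).$$
Sum by parts, using $|q_{t+1,j}-q_{t,j}|\le4\gamma$. The result is $O((1+\gamma T)/\varepsilon+\varepsilon T)$, which is small. The choices $\Psi(m)=|m|^2/2$ and $\Psi(m)=|m|^4/4$ give (8).

*Step 3.* Put $B_j=\sum_t\tilde q_{t,j}m_{t,j}$, and let $u$ be a unit vector in the direction of $G_j-B_j$. Apply (13) with $\Psi=\langle u,\cdot\rangle$, and (12) with $c_t=\langle u,m_{t,j}\rangle$ and $f_t=1$. Since $|q_{t,j}-\tilde q_{t,j}|\le\gamma$, it follows that $G_j-B_j$ is small. By (5), $\|G-B\|_Q\approx0$.

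The distribution $\bar q=T^{-1}\sum_t\tilde q_t$ lies in $Q$. By Cauchy–Schwarz,
$$\|B\|_Q^2\le\sum_j\frac{|B_j|^2}{\bar q_j}\le TY,\qquad Y=\sum_{t,j}\tilde q_{t,j}|m_{t,j}|^2 .$$
Thus $2s\|B\|_Q\le Y+s^2T$. Equation (12) with $c_t=|m_{t,j}|^2$ gives $Y\approx\sum_t|m_t|^2$. This proves (9).

*Step 4.* By (12), we may replace $I_t$ by $q_{t,j}$ in the contribution of view $j$ to each side of (10). The difference between the two sides becomes
$$\varepsilon\sum_{t<\tau}(1-\varepsilon)^{\tau-t-1}(q_{t,j}-q_{\tau,j})\langle g_{t,j},g_{\tau,j}\rangle .$$
Since $|q_{t,j}-q_{\tau,j}|\le4\gamma(\tau-t)$, its absolute value is at most $4\gamma T/\varepsilon$, which is small. ∎

*Proof of Lemma 5:* Put $u=|m|$ and $E(\theta)=\operatorname{artanh}\theta-\theta$. Write $\langle m,g\rangle=\chi u\theta$ with $\chi\in[-1,1]$. The assertion becomes
$$\chi\big(uE(\theta)-u^3\theta\big)+\psi(\theta)-r(\theta)+u^4\ge0 .$$
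This is linear in $\chi$, so it suffices to check $\chi=\pm1$.

For $\chi=1$, use $\psi\ge r$, $E(\theta)\ge\theta^3/3$, and $\theta^3/3+2u^3/3\ge u^2\theta$.

For $\chi=-1$, it suffices to show that
$$F(\theta)=uE(\theta)-\psi(\theta)+r(\theta)\le u^4 .$$
By continuity, we may assume $0<u<1$. We have
$$F'(\theta)=\frac{\theta\,(u\theta-r(\theta))}{1-\theta^2}.$$
Since $r(\theta)/\theta$ increases, $F$ is largest where $r(\theta)=u\theta$, that is, at $\theta=2u/(1+u^2)$. There $\operatorname{artanh}\theta=2\operatorname{artanh}u$ and $\psi(\theta)=2\operatorname{artanh}(u^2)$. With $x=u^2$, the maximum is
$$2u\operatorname{artanh}u-2\operatorname{artanh}x=2x\sum_{k\ge1}\frac{x^k-x^{2k}}{2k+1}\le x\sum_{k\ge1}\frac{x^k-x^{2k}}k=x\ln(1+x)\le u^4 .\qquad∎$$

## APPENDIX C
## PROOF OF THEOREM 2

Write $\Phi=\Phi(\beta)=\sum_tD_t$. The function $x\mapsto1-\sqrt{1-x}$ is convex and increasing. By (6), $\sum_jq_j^*\,r(|g_{t,j}|)\ge r(\rho)=s^2$ at every round. Lemma 1 and (4) give
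$$\Phi\ge\sum_tr(\theta_t)\gtrsim s^2T\ge\rho^2T/2 .\tag{14}$$

All $D_t$ are nonnegative, so Lemma 3 gives $\Phi\ge\sum_t\langle v_t,m_t^+\rangle$. Add the inequality $\Phi\ge\sum_t\psi(\theta_t)$. Then apply Lemma 5, (8), (14), and (9), in that order:
$$\begin{aligned}2\Phi&\ge\sum_t\big(\langle v_t,m_t^+\rangle+\psi(\theta_t)\big)\\&\gtrsim\sum_tr(\theta_t)+\sum_t|m_t^+|^2\\&\gtrsim s^2T+\sum_t|m_t^+|^2\;\gtrsim\;2s\|G\|_Q .\end{aligned}$$

Comparing power series shows that $\operatorname{artanh}\theta-\theta\le\psi(\theta)$. By (5),
$$\|\beta-G\|_Q\le\kappa\sum_t\psi(\theta_t)\le\kappa\Phi .$$
With $s'=s/(1+\kappa s)$, we obtain
$$\Phi\gtrsim s'\|\beta\|_Q .\tag{15}$$

By (14) and Markov's inequality, $\Phi\ge\rho^2T/4$ except with probability $O(e_T/\rho^2)$. When this holds, (3) and (5) give $\|\beta\|_Q\ge\rho^2T/4$ and
$$s'-\mu_Q(\beta)\le\frac{(s'\|\beta\|_Q-\Phi)_++\ln n}{\rho^2T/4}.$$
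By (15), the right side has expectation $O(e_T/\rho^2)$. On the remaining event, $s'-\mu_Q(\beta)\le2$. This proves the first assertion. The second follows from $\kappa=1$ and $s\ge\rho/\sqrt2$. ∎

## APPENDIX D
## PROOF OF THEOREM 6

Let $d=w_1-w_2$. For the data (11),
$$g_1(w)=d,\qquad g_2(w)=c-(1-c)d,\qquad g_3(w)=\rho .$$
Put $\mu_0=c/(2-c)$. At $d=\mu_0$, both $g_1$ and $g_2$ equal $\mu_0$. Averaging the two examples with these weights gives
$$\mu(\beta)\le\frac{\mu_0(|\beta_1|+|\beta_2|)+\rho|\beta_3|}{\|\beta\|}.\tag{16}$$
Both choices of $c$ below have $\rho\ge\mu_0$. The maximum margin is then $\rho$, attained by view 3.

*Dynamics.* Choosing view 1 resets $d$ to 0. Choosing view 2 adds $(1-c)\operatorname{artanh}g_2$ to $\operatorname{artanh}d$. Choosing view 3 leaves $d$ unchanged. Define two states:

- State A is $d=0$. Here $g_1=0$ and $g_2=c$.
- State B is $c(1-c)\le d\le c/(1-c)$. Here $0\le g_2\le2c^2$.

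The run starts in A, and view 1 always leads to A. We check that view 2 always leads to B. It does not decrease $d$, and from A it gives $d=\tanh((1-c)\operatorname{artanh}c)\ge c(1-c)$. It lowers $g_2$ by at most
$$(1-c)^2\operatorname{artanh}g_2\le\frac{(1-c)^2g_2}{1-c^2}\le g_2 .$$
So $g_2$ remains nonnegative, which means $d\le c/(1-c)$.

*Part 2.* Choose a small $c$ with $\rho=c(1-2c)$. Boost.SH picks view 2 in state A and view 1 in state B. Hence $\beta_3=0$, and (16) gives $\mu(\beta)\le\mu_0=(1/2+O(\rho))\rho$.

*Part 1.* Choose a small $c$ with $\rho^2=(1-\sqrt c)\,c^2/2$. Let $N_3$ count the rounds that use view 3, and put $f=\mathbb EN_3/T$. Let $S$ count the changes of state. We first show that
$$\mathbb ES\le(1-f)T/2+o(T).\tag{17}$$

Let $A_t$ indicate state A at round $t$. Given the past, the probability of a change and the mean of $A_{t+1}-A_t$ are, respectively,
$$P_t=q_{t,1}(1-A_t)+q_{t,2}A_t,\qquad\Delta_t=q_{t,1}(1-A_t)-q_{t,2}A_t .$$
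Put $\zeta=\sqrt\gamma$ and $k_t=(q_{t,1}-q_{t,2})/(q_{t,1}+q_{t,2}+\zeta)$. In either state,
$$P_t-k_t\Delta_t\le\frac{2q_{t,1}q_{t,2}}{q_{t,1}+q_{t,2}}+\zeta\le\frac{1-q_{t,3}}2+\zeta .$$
We have $|k_t|\le1$, and Lemma 1 gives $|k_{t+1}-k_t|\le8\gamma/\zeta$. Summation by parts yields
$$\Big|\sum_tk_t(A_{t+1}-A_t)\Big|\le2+8\sqrt\gamma\,T .$$
Taking expectations proves (17).

Next, the distribution $(\frac12,\frac12,0)$ earns at least $\frac12r(c(1-c))$ in both states. The algorithm earns at most
$$S\,r\big(c/(1-c)\big)+T\,r(2c^2)+N_3\,r(\rho)$$
in total. Apply Lemma 1 and (17), use $r(x)=x^2/2+O(x^4)$, and divide by $c^2T/4$. As $T\to\infty$,
$$1\le(1-f)+f(1-\sqrt c)+O(c)+o(1).$$
Hence $f\le O(\sqrt c)+o(1)$.

Finally, $|\beta_3|=N_3\operatorname{artanh}\rho\le2\rho N_3$. By (3), $\rho\|\beta\|\ge\Phi-\ln2$. So (14) gives $\|\beta\|\ge\rho T/4$ with probability tending to 1. By (16),
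$$\mathbb E\mu(\beta)\le\mu_0+8\rho f+o(1)\le\big(1/\sqrt2+O(\sqrt\rho)\big)\rho+o(1).\qquad∎$$

## APPENDIX E
## PROOF OF THEOREM 7

Constants may now depend on $\nu$. We have $v_t=\nu g_t$, $\beta=\nu G$, and $|D_t|\le\nu$. Lemma 3 gives
$$\Phi/\nu\ge\sum_t\langle g_t,m_t^+\rangle-1/\varepsilon,$$
where $1/\varepsilon\le\gamma^{1/4}T$. By (10) and (8),
$$\Phi/\nu\gtrsim X,\qquad X=\sum_t|m_t^-|^2 .\tag{18}$$
We show in both cases that
$$\Phi/\nu\gtrsim s^2T,\tag{19}$$
with $s=\rho$ in part 1 and $s=\rho\sqrt{1-\nu/2}$ in part 2.

In part 1, $g_j(\bar w_t)=m^-_{t,j}$, so $X$ is the total reward. The nonnegative vector $\bar w_t$ has mass $1-(1-\varepsilon)^{t-1}$. By (6),
$$\sum_t\sum_jq_j^*|m^-_{t,j}|^2\ge\rho^2\sum_t\big(1-(1-\varepsilon)^{t-1}\big)^2\ge\rho^2T-2/\varepsilon .$$
Lemma 1 gives $X\gtrsim\rho^2T$, and (19) follows from (18).

In part 2, Hoeffding's lemma gives
$$D_t\ge\alpha_t\theta_t-\alpha_t^2/2=\nu(1-\nu/2)\theta_t^2 .$$
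Lemma 1 and (6) give $\sum_t\theta_t^2\gtrsim\rho^2T$, and (19) follows.

Adding (18) and (19), and applying (9), yields $\Phi\gtrsim s\|\beta\|_Q$. The last paragraph of Appendix C now applies, with $s$ in place of $s'$ and $\nu s^2T/2$ in place of $\rho^2T/4$. ∎
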